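# QUADRATIC PROGRAMMING WITH A LINEAR PROGRAMMING ORACLE IN QUASI-POLYNOMIALLY MANY REAL OPERATIONS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A polyhedron in $n$ non-negative variables is defined by any number of integer inequalities with $\varphi$-bit coefficients. It is known only through a routine that minimizes linear functions on it. We give a deterministic procedure that exactly minimizes any convex quadratic function on this polyhedron, subject to $m$ further linear equations, in $2^{O(\log^3(m+n+\varphi))}$ real operations and calls of the routine. The objective and the further equations may have arbitrary real coefficients, and the count does not depend on them. Operations have unit cost, and include square roots when the objective is not linear.

## 1. INTRODUCTION

Wolfe [1] set out to obtain a code for quadratic programming from a code for linear programming. We ask for the same conversion when the linear code is all that is known about the constraints. This is the position for matchings, matroids, and other systems with too many inequalities to list. Three of his applications then become:

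*Regression.* Find the nearest point in a real linear image of the polyhedron.

*Production.* Maximize a linear or concave quadratic profit on it under additional resource constraints.

*Portfolios.* Find a point of it with prescribed expectations and least variance.

Let $X\subseteq\mathbb R^n_+$ be a nonempty polyhedron, definable by integer inequalities whose coefficients have at most $\varphi$ bits. We are given $\varphi$ and an *oracle*. For any rational linear function, the oracle returns a minimizer on $X$ or a direction of unboundedness, of polynomial length. Let $A$ ($m$ by $n$), $b$, $p$ and $C$ be real, with $C$ symmetric positive semidefinite. A prime denotes transposition. The problem is

$$\text{minimize } px+\tfrac12x'Cx\quad\text{subject to } x\in X,\ Ax=b. \tag{1}$$

Put $\sigma=m+n+\varphi+2$.

**THEOREM 1.** *A deterministic algorithm finds an exact solution of (1), or reports that (1) is infeasible or unbounded, using $2^{O(\log^3\sigma)}$ oracle calls and unit-cost real operations ($+,-,\times,\div$, comparison, square root). The same bound holds for the length of the oracle queries. If $C=0$, no square roots are needed.*

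The ellipsoid method [4] handles such polyhedra in time depending on the length of all the data. Frank and Tardos [5] removed the dependence on a linear objective. Parametric search admits a fixed number of real side constraints, with an exponent that grows with their number [6]. The oracle algorithms of [7] depend on a condition number of the constraint matrix. For explicitly listed constraints, the quadratic algorithms of [8, 9] remove the dependence on part of the data.

Explicit linear programming is now known to be strongly polynomial (OpenAI, 2026; see [10]). That result does not apply directly to (1), since $X$ need not have a small formulation even with extra variables [11]. We know of no earlier quasi-polynomial bound for (1) that is independent of the real data, even for deciding feasibility.

Several ideas are borrowed. The recursion, with many cheap calls and one expensive call, follows the pattern of Parys's algorithm for parity games [12]. Its weighted form may overlap with the recent work on explicit linear programs, and we claim no priority for it on an orthant. Halving a rank at a zero submatrix comes from communication complexity [13]. Lemma 1 is a Siegel-type pigeonhole argument, Lemma 2 uses the decomposition of [5], and the gap function is that of [2, 3].

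The main new step makes such a recursion work on a cone with no manageable list of slack variables. It creates temporary copies of the cone, pays for each by a drop in rank, and discards them when the call returns.

The method has two parts.

| | Linear procedure | Quadratic procedure |
|---|---|---|
| Solves | real linear constraints on a cone given by an oracle | problem (1) |
| Calls | the oracle and an explicit LP solver | the linear procedure |
| Cost | $2^{O(\log^3\sigma)}$ | $\mathrm{poly}(\sigma)$ calls and operations |

## 2. PRELIMINARIES

Logarithms are to base 2. By increasing $\varphi$ we may assume that $\sigma$ exceeds any fixed constant. We use two known results.

**(G)** [4, Sections 6.4–6.5]. For a rational polyhedron with a known bound on the length of each defining inequality, optimization and separation oracles simulate each other in polynomial time. With either, one can in polynomial time find a point or establish emptiness, and write a rational point of a pointed cone as a non-negative combination of at most $n$ extreme rays. Separating inequalities can be taken integral, of length polynomial in the dimension and the given bound.

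**(L)** [10]. An explicitly listed system of real linear inequalities can be solved, or shown infeasible, in a number of arithmetic operations and comparisons polynomial in its numbers of rows and columns.

Fix $N$ real input numbers and an integer $D$. Call a positive number *tame* if it is the quotient of two integer polynomials evaluated at the input, each of degree at most $D$ and with absolute coefficients summing to at most $2^D$. In our applications $N$ and $D$ are $\mathrm{poly}(\sigma)$.

**LEMMA 1.** *There is $M=O(N\log 2ND)$ with the following properties.*

*(i) Among any tame $\rho_1,\dots,\rho_M$, some $\log\rho_i$ is within $M$ of a combination of $\log\rho_1,\dots,\log\rho_{i-1}$ with coefficients $0,\pm1$.*

*(ii) A sequence of tame numbers has $O(M)$ terms if their logarithms are at least 1 and grow by a factor of at least $3/2$ at each step.*

*Proof.* Write $\rho_i=P_i/Q_i$. For $S\subseteq\{1,\dots,M\}$ put $F_S=\prod_{i\in S}P_i\prod_{i\notin S}Q_i$. The sum of the $F_S$ over a family of sets $S$ has at most $(MD+1)^N$ coefficients, each at most $2^{MD+M}$ in absolute value. Choose $M$ with
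$$2^M>(MD+1)^N(MD+M+2).$$
Then two of the $2^{2^M}$ families have the same sum.

Cancel their common members, evaluate, and divide by $\prod Q_i$. We obtain two disjoint nonempty families with equal sums of the positive numbers $\prod_{i\in S}\rho_i$. Their largest terms differ by a factor of at most $2^M$. The last index at which the two corresponding sets differ gives (i).

For (ii), omit $O(\log M)$ terms so that the logarithms exceed $2M$, and keep every third term. Each remaining logarithm exceeds the sum of its predecessors by more than $M$, so (i) applies. ∎

A *length* is a rational combination of logarithms of positive numbers held by the machine. Its sign is found by clearing denominators and comparing two products of powers, formed by repeated squaring. The same device compares numbers of the form $a2^\delta$, where $\delta$ is a length. No logarithm or root is evaluated. The next lemma replaces lengths of arbitrary size by short integers.

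**LEMMA 2.** *Given lengths $\ell=(\ell_1,\dots,\ell_q)$ and integers $R,Q\ge2$, one can compute $\bar\ell\in\mathbb Z^q$, with $\mathrm{poly}(q,\log RQ)$ bits, having this property. For any $d\in\mathbb Z^J$ with $|J|\le Q$, one can compute lengths $\delta_j$ such that*
$$c'\bar\ell+d_j-d_k\ge0\ \Longrightarrow\ c'\ell+\delta_j-\delta_k\ge0 \tag{2}$$
*for all $j,k\in J$ and all integer $c$ with $\|c\|_1\le R$. The work is polynomial in $q$, $|J|$ and the bit sizes of the rational numbers involved.*

*Proof.* We induct on the support of $\ell$. For $\ell=0$ take $\bar\ell=0$ and $\delta=0$.

Otherwise apply simultaneous Diophantine approximation [14] to a sufficiently accurate rational approximation of $\ell/\|\ell\|_\infty$, found by bisection. This gives an integer $t\ge1$ and an integer vector $v$, both with $\mathrm{poly}(q,\log RQ)$ bits, such that
$$\ell=\lambda v+\ell^1,\qquad \lambda=\|\ell\|_\infty/t,\qquad \|\ell^1\|_\infty\le\lambda/(RQ).$$
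The vector $\ell^1$ vanishes wherever $\ell$ is zero or of largest absolute value, so its support is smaller. Obtain $\bar\ell^1$ by induction. Put $\bar\lambda=RQ\|\bar\ell^1\|_\infty+1$ and $\bar\ell=\bar\lambda v+\bar\ell^1$.

The residues of the $d_j$ modulo $\bar\lambda$ leave a circular gap of at least $\bar\lambda/Q$. After adding a common integer, we may therefore write $d_j=\bar\lambda D_j+d^1_j$, with $D_j$ integral and $0\le d^1_j\le\bar\lambda-\bar\lambda/Q$.

Obtain $\delta^1$ from $d^1$ by induction. Where consecutive sorted values of $\delta^1$ differ by more than $R\|\ell^1\|_\infty$, shrink the gap to that size. This preserves (2) for $\ell^1$. Put $\delta_j=\lambda D_j+\delta^1_j$.

Consider the integer $c'v+D_j-D_k$. If it is negative, the premise of (2) is false. If it is zero, induction applies. If it is positive, the expression in the conclusion is at least $\lambda-RQ\|\ell^1\|_\infty\ge0$. ∎

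Let $K$ be the closed cone generated by $X\times\{1\}$, and $K^*$ its dual. The oracle optimizes over $K$ and separates from $K^*$, so (G) gives separation for both. After renaming, the constraints of (1) are $x\in K$, $Ax=b$.

For $u=(x,s)$ and $\tilde u=(\tilde x,\tilde s)$ define
$$\langle u,\tilde u\rangle=x'\tilde s+\tilde x's,\qquad g(u)=x's,$$
$$\Omega=\{(x,s)\in K\times K^*:\ Ax=b,\ \ s-Cx-p'\in\operatorname{range}A'\}.$$

**LEMMA 3.** *If $\Omega$ is empty, (1) is infeasible or unbounded. Otherwise some $z\in\Omega$ has $g(z)=0$. The $x$-part of any such $z$ solves (1), and for $u,v\in\Omega$,*
$$0\le\langle u,z\rangle\le g(u),\qquad |\langle v,u\rangle-\langle v,z\rangle|\le2\sqrt{g(u)g(v)}+g(u). \tag{3}$$

*Proof.* For $(x,s)\in\Omega$ and feasible $y$, the objective at $y$ exceeds that at $x$ by at least $s'(y-x)\ge-x's$. A feasible quadratic program that is bounded below attains its minimum [3], and its multipliers give a point of $\Omega$ with $g=0$. This proves the first assertions.

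On the span of differences of points of $\Omega$, the form $g$ equals $\Delta x'C\Delta x$ and is positive semidefinite. Hence $0\le g(u-z)=g(u)-\langle u,z\rangle\le g(u)$. Now apply Cauchy–Schwarz in the identity $\langle v,u-z\rangle=\langle v-z,u-z\rangle+\langle z,u\rangle$. ∎

## 3. THE COMPUTATION

### THE LINEAR PROCEDURE

Here $K\subseteq\mathbb R^n_+$ is any cone whose defining inequalities, and those returned by its separation routine, are integral with $\mathrm{poly}(\sigma)$ bits. We solve
$$x\in K,\qquad Ax=0,\qquad x_n=1, \tag{4}$$
where $A$ is real and, after elimination, has at most $n$ rows. Any system of real equations and inequalities on our cones takes this form after splitting free variables, adding slacks and homogenizing.

Extreme rays are represented by integer vectors of cofactors. Let $\Theta=2^{\mathrm{poly}(\sigma)}$ bound their entries, and also the cofactors formed from such rays and unit vectors. Let $M$ be given by Lemma 1, with the entries of $A$ as input and $D$ large enough for the basic solutions described under Termination. Put
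$$R=2M+256,\qquad Q=2^\sigma,\qquad \tau=2^{-R},\qquad T=3\cdot16^3+9\cdot16^2+1.$$

**Trees.** We work with binary trees. Each leaf $j$ carries subspaces $U_j,V_j\subseteq\mathbb R^n$, positive *masses* $\alpha_j,\beta_j$, and an integer *shift* $d_j$. Its *rank* $\rho_j$ is the rank of the scalar product on $U_j\times V_j$. A *labelling* assigns a subspace $H_j\subseteq\mathbb R^n$ to every leaf.

To *split* by a labelling, treat each leaf of positive rank as follows, dropping its subscript. Put $U^1=U\cap H$ and $V^1=V\cap H^\perp$. These subspaces are orthogonal, so the ranks on $U^1\times V$ and on $U\times V^1$ sum to at most $\rho$. Make a primal split if the first rank is at most $\rho/2$, and a dual split otherwise. The leaf receives two children, each with subspaces, masses and a sign:

| | Minor child | Major child |
|---|---|---|
| Primal split | $U^1,V$; $\ \alpha,\eta\beta$; sign $+$ | $U,V$; $\ \alpha,\beta$; sign $-$ |
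| Dual split | $U,V^1$; $\ \eta\alpha,\beta$; sign $-$ | $U,V$; $\ \alpha,\beta$; sign $+$ |

The number $\eta<1$ is fixed under Initiation. Both children inherit the shift. The minor child has at most half the rank of its parent. A leaf of rank zero is never split and keeps its sign.

To *merge* labels, undo the splits in reverse order. The parent receives the label $H$ given by
$$H=(H_{\min}\cap U^1)+H_{\rm maj}\qquad\text{or}\qquad H^\perp=(H_{\min}^\perp\cap V^1)+H_{\rm maj}^\perp, \tag{5}$$
for a primal or a dual split respectively.

**Direct labelling.** Let $J$ be the set of leaves. Assign a vector in $\mathbb R^n$ to every node, subject to these conditions:

- at the root, $Ax_{\rm root}=0$;
- at a primal split, $x_{\rm parent}=x_{\min}+x_{\rm maj}$ and $x_{\min}\in U^1$;
- at a dual split, $x_{\rm maj}=x_{\rm parent}$ and $x_{\min}-x_{\rm parent}\perp V^1$.

Compute $\delta$ from the shifts by Lemma 2. Let $\mathcal L$ be the subspace of all resulting vectors $(2^{\delta_j}x_j)_{j\in J}$.

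Gaussian elimination, pivoting in each row on an entry of largest absolute value, gives a matrix $B$ whose rows form a basis of $\mathcal L$. Its entries lie in $[-1,1]$, and its pivot columns form a unit triangular matrix. The elimination can be done before scaling, since the factors $2^{\delta_j}$ are needed only in comparisons. By bisection find a rational $\bar B$ within $\varepsilon$ of $B$ in every entry, where
$$E=2^{n|J|}\,n|J|\,(n+1)\Theta,\qquad \varepsilon=\tau^2/(3n^2\Theta^2E^2).$$

For each leaf $j$ start with $H_j=\{0\}$. Let $c$ range over an integer cofactor basis of $H_j^\perp$ and its negatives. Use (G) to seek a solution $(\mathbf x,\xi,u)$ of the rational system
$$\mathbf x\in K^J,\quad \|\xi\|_1\le E,\quad \|\mathbf x-\bar B'\xi\|_\infty\le\varepsilon E,\quad u\in K,\quad x_j-u\in K,\quad c'u\ge\tau. \tag{6}$$

If a solution exists, decompose $u$, $x_j-u$ and every other block of $\mathbf x$ into at most $n$ rays of $K$ each. Some term $\gamma r$ of $u$ has $\gamma c'r\ge\tau/n$. Adjoin $r$ to $H_j$ and repeat. Stop when (6) is infeasible for every $c$. There are at most $n$ enlargements.

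#### Initiation

Keep a list $\ell$ of lengths, at first just $\ell_1=1$. Each *round* begins by computing $\bar\ell$ from Lemma 2. Let $h\ge3$ be the least integer with $16^h\ge2M\|\bar\ell\|_\infty$, and put $\eta=1/(200Th)$.

Take a single leaf with $U=V=\mathbb R^n$, $\alpha=\beta=1/(n+1)$ and $d=0$. Take the least $k$ for which
$$\alpha_j\beta_j\,\eta^{\lfloor\log\rho_j\rfloor}(8/7)^k\ge2\quad\text{at every leaf of positive rank}. \tag{7}$$
Call LABEL$(h,k)$.

#### Recursion

LABEL$(i,k)$ receives a tree with masses and shifts, works on its own copy, and returns a labelling of the leaves it received.

If $k=0$, give the label $\mathbb R^n$ to leaves of positive rank with $\alpha_j\le\beta_j$, and to leaves of rank zero with sign $+$. Give $\{0\}$ to the rest. If $k>0$ and $i\le2$, return the direct labelling. Otherwise put $w=16^i$ and proceed as follows.

1. Repeat $3\cdot16^3$ times: call LABEL$(i-3,k-1)$, with every $\alpha_j$ multiplied by $8/7$ for that call only; split by the answer; add $16^{i-3}$ to the shift of every $-$ leaf.

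2. Repeat $9\cdot16^2$ times: call LABEL$(i-2,k-1)$, with every $\beta_j$ multiplied by $8/7$ for that call only; split by the answer; subtract $16^{i-2}$ from the shift of every $+$ leaf.

3. Call LABEL$(i-1,k)$ and split by the answer. Multiply $(\alpha_j,\beta_j)$ by $(3/4,\,2)$ at $+$ leaves and by $(2,\,3/4)$ at $-$ leaves.

4. Let $d_j^+\in[0,3w]$ and $d_j^-\in[0,9w]$ be the totals added in Step 1 and subtracted in Step 2 along the ancestry of leaf $j$. Undo these changes of shift and call LABEL$(i,k-1)$. Replace its label by $\mathbb R^n$ where $d_j^+\le w$, and by $\{0\}$ where $d_j^+>w$ and $d_j^-\le4w$. Merge back to the received tree and return.

#### Termination

Let $I\subseteq K$ be generated by all rays produced in the round. Let $O\supseteq K$ be defined by $x\ge0$ and all inequalities returned by the separation routine. Solve (4) over $I$ and over $O$ by (L). If it is feasible over $I$, return the solution as a combination of rays. If it is infeasible over $O$, report infeasibility.

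Otherwise we have a solution in $O$. Farkas's lemma also gives $y\in\operatorname{range}A'$ with $y-e_n\in I^*$, which (L) finds. Apply Carathéodory's procedure in the explicit pointed cones $O$ and $I^*\cap(\text{an orthant containing }y-e_n)$. This gives:

- a *primal witness* $\sum\lambda_r r$, satisfying $Ax=0$ and $x_n=1$, with all $r\in O$;
- a *dual witness* $\sum\mu_f f\in\operatorname{range}A'$, with all $f\in I^*$, one of whose terms is $1\cdot e_n$.

Each has at most $n+1$ terms, with positive coefficients and integer vectors bounded by $\Theta$. Keeping the vectors fixed, pass to basic solutions for the coefficients and drop zero terms. By Cramer's rule the coefficients are then tame, with $D=\mathrm{poly}(\sigma)$. Append their logarithms to $\ell$ and begin a new round.

### THE QUADRATIC PROCEDURE

Return to $\Omega$, and let $\nu$ be the number of coordinates of $u=(x,s)$. An *atom* is a nonzero integer vector of $K\times K^*$ with entries bounded by a fixed number $2^{\mathrm{poly}(\sigma)}$. We choose this bound so that atoms generate the cone and the linear procedure returns its points as combinations of atoms. By Carathéodory's procedure we keep every point as a positive combination of at most $\nu$ atoms.

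The pairing of two atoms is either zero or between $1$ and some $\Gamma=2^{\mathrm{poly}(\sigma)}$. Put $\Lambda=9\nu^2$ and $\kappa=1/(9\nu^6\Gamma^3)$. We use three subroutines.

SEARCH$(\omega,\mu)$. For $t=1,2,\dots$, use the linear procedure to find $v^t\in\Omega$ satisfying
$$\langle\omega,v\rangle\le\mu,\qquad \langle v^s,v\rangle\le5\sqrt{\mu\,g(v^s)}\quad(s<t). \tag{8}$$
If there is none, *fail*. If $g(v^t)\le\Lambda\mu$, *succeed* and return $v^t$.

HALVE$(u)$. Repeat $4\Lambda$ times: let $v$ be the result of SEARCH$(u,g(u))$, and replace $u$ by $u+(v-u)/(2\Lambda)$.

PURIFY$(u)$. Consider the affine set of all real combinations of the atoms of $u$ that satisfy the equations of $\Omega$. Move toward a minimizer of $g$ on this set, or along a line of unbounded decrease if there is no minimizer. If a coefficient reaches zero, delete that atom and repeat. Since $g\ge0$ on $\Omega$, this ends at a minimizer on such an affine set, without increasing $g$. By Cramer's rule the final gap is zero or tame, the input being the equations of $\Omega$.

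#### Initiation

Find a point of $\Omega$. If there is none, one further feasibility test distinguishes the two cases of Lemma 3. Keep a list, initially empty, of pairs $(t,F)$, where $t>0$ and $F$ is a face of $K\times K^*$.

#### Recursion

A *stage* begins as follows. For each listed $F$, find by repeated feasibility tests a basis of its span consisting of atoms of $F$. Let $a_F$ be $\Gamma$ times the sum of that basis, and put $\omega=\sum t\,a_F$, summed over the list.

Let $u_0$ be the purified current point and $u_1=$ PURIFY(HALVE$(u_0)$). Write $G_i=g(u_i)$. For $i=1,2,\dots$, run SEARCH$(\omega,\mu_i)$ with
$$\Lambda\mu_i=G_i^3/G_{i-1}^2.$$
On success, let $u_{i+1}$ be the purified result. On failure, record the infeasible system (8) and put $u_{i+1}=$ PURIFY(HALVE$(u_i)$).

The stage ends when the current point $u$ has $g(u)\le\kappa\mu$ for the $\mu$ of a recorded system. The point $u$ violates that system, so one of the following applies.

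**(a)** $\langle\omega,u\rangle>\mu$. Choose a listed $(t,F)$ and a term $\lambda a$ of $u$ that maximize $t\lambda\langle a_F,a\rangle$. Replace $F$ by $\{v\in F:\langle v,a\rangle=0\}$.

**(b)** $\theta=\langle v^s,u\rangle>5\sqrt{\mu g(v^s)}$ for some $s$. For each term $\lambda a$ of this $v^s$, append $(2\theta/\lambda,\ K\times K^*)$ to the list.

Then begin a new stage.

#### Termination

Stop as soon as any computed point of $\Omega$ has gap zero.

## 4. EXAMPLE

Let $K=\{0\le x_1\le x_3,\ 0\le x_2\le x_3\}$, the cone over a square. Suppose the root receives the label spanned by the ray $(0,0,1)$.

On an orthant, a face divides the coordinates into two classes, which can be rescaled separately. Here there is no such division. The ray $(1,0,1)$ lies outside the label, the inequality $x_3-x_2\ge0$ is not tight on the label, and the two have scalar product 1.

The procedure makes a primal split, with a minor child of rank 1. In the analysis below, the ray $(0,0,1)$ moves to the minor child, and the other three rays move to the major child. All four inequalities remain in the major child. The two that are not tight on the label are also duplicated in the minor child, at $\eta$ times their mass. The children can now be rescaled in opposite directions, and the fall in rank limits how often such duplication can be nested.

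## 5. PROOFS

Fix a round of the linear procedure. Call a witness *regular* if the logarithm of each of its coefficients is within $M$ of $c'\ell$, for some integer $c$ with $\|c\|_1\le M$. Fix such a $c$ for each term. Witnesses are found only after LABEL has run, but we may follow them through its record.

At the root there is one *copy* of each term. At a split, copies descend as follows.

- At a primal split, a primal copy goes to the minor child if $r\in U^1$, and otherwise to the major child. A dual copy goes to the major child. Unless $f\perp U^1$, an extra copy of it is placed in the minor child.
- At a dual split the roles are exchanged, with $V^1$ in place of $U^1$.

Copies at leaf $j$ have $r\in U_j$ or $f\in V_j$, and mass $\alpha_j$ or $\beta_j$ respectively. Thus each copy has one *heir* of equal mass and at most one extra of $\eta$ times that mass. A leaf of rank zero holds only primal copies if its sign is $+$, and only dual copies if its sign is $-$.

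The *height* of a copy at $j$ is $c'\bar\ell+d_j$ if it is primal, and $c'\bar\ell-d_j$ if it is dual. The *top* of a witness is the greatest height of its copies. The *depth* of a copy is its distance below the top. A labelling *catches* a copy at $j$ if $r\in H_j$, or $f\in H_j^\perp$, respectively.

**LEMMA 4.** *On splitting by a labelling, a caught copy has no extra. Its heir lies in a $+$ leaf if it is primal, and in a $-$ leaf if it is dual. On merging, a copy is caught if all its descendants were caught.*

*Proof.* A caught primal copy has $r\in U^1$ and $r\perp V^1$, and a caught dual copy has $f\in V^1$ and $f\perp U^1$. This gives the assertions about splitting.

Consider merging a primal split. A primal copy has $r\in H_{\min}\cap U^1$ or $r\in H_{\rm maj}$. A dual copy is orthogonal to $H_{\rm maj}$, and also to $U^1$ or to $H_{\min}$. In each case (5) catches it. A dual split is symmetric. ∎

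**LEMMA 5.** *The direct labelling catches every copy of depth at most 256 of a regular witness.*

*Proof.* Taking $c=-e_1$ and $j=k$ in (2) shows that $\bar\ell_1\ge1$. Scale the coefficient of a copy at $j$ by $2^{\delta_j}$ if it is primal, and by $2^{-\delta_j}$ if it is dual. Normalize the largest scaled coefficient of the witness to 1.

Let a copy of depth at most 256 have vector $c$, and let $\tilde c$ belong to any other copy. Apply (2) to $c-\tilde c+256e_1$. With regularity, this shows that the first copy has scaled coefficient at least $2^{-256-2M}=\tau$.

*Primal witness.* Summing the scaled copies at each leaf gives a vector $\mathbf x\in\mathcal L\cap O^J$, by the rules of descent. Its entries are at most $(n+1)\Theta$. The triangular form of $B$ gives $\mathbf x=B'\xi$ with $\|\xi\|_1\le E$.

Suppose a copy at $j$ has coefficient at least $\tau$ and $r\notin H_j$. Some final test vector $c$ in (6) then has $c'r\ge1$. Taking $u$ to be this scaled copy solves (6) with $O$ in place of $K$. But $O$ obeys the same size bound as $K$ and agrees with every answer of the separation routine. The test that found (6) empty would therefore run identically for $O$, a contradiction.

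*Dual witness.* Sum its scaled copies at each leaf to obtain $\mathbf y$, with $\|\mathbf y\|_1\le E$. Before scaling, any vectors satisfying the conditions that define $\mathcal L$ obey
$$x_{\min}'y_{\min}+x_{\rm maj}'y_{\rm maj}=x_{\rm parent}'y_{\rm parent}$$
at either kind of split, and the product at the root is zero. Hence $\mathbf y\perp\mathcal L$. Every solution of (6) is within $2\varepsilon E$ of $\mathcal L$ in the maximum norm, so $\mathbf x'\mathbf y\le2\varepsilon E^2$.

For a solution actually found, expand $\mathbf x'\mathbf y$ using its recorded rays. All terms are non-negative, because every $f$ lies in $I^*$. The ray $r$ adjoined to $H_j$ has coefficient $\gamma\ge\tau/(n^2\Theta^2)$. For a copy $f$ at $j$ with coefficient at least $\tau$, therefore,
$$0\le f'r\le 2\varepsilon E^2n^2\Theta^2/\tau^2<1.$$
Since $f'r$ is an integer, it is zero. Thus $f\perp H_j$. ∎

Put $B_i=(1+\eta)^{T(h-i)}$, so that $1\le B_i\le1.01$ for $0\le i\le h$.

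**THEOREM 2.** *Suppose (7) holds on entry to LABEL$(i,k)$. If the copies of a regular witness of depth at most $15\cdot16^i$ have total mass at most $B_i$, then all its copies of depth at most $16^i$ are caught.*

*Proof.* We induct on $i+k$. Let $k=0$. At a leaf of positive rank, (7) makes the larger mass exceed $1.01$. The side with that mass has no copy there within the stated depth, and the label catches every copy of the other side. All copies at leaves of rank zero are caught. For $k>0$ and $i\le2$, use Lemma 5.

Now suppose the four steps are executed. Splitting preserves (7), since the factor $\eta$ in a minor child accompanies a halving of the rank. Each call that lowers $k$ receives mass products multiplied by at least $8/7$. So every inner call satisfies (7).

Call depth measured with the received shifts *original depth*. It is inherited by descendants. Let $W$ be the set of copies of original depth at most $15w$. There are $T$ splittings, so $W$ has mass at most $B_{i-1}$ until the reweighting in Step 3.

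The shifts change by amounts in $[-9w,3w]$. Hence every copy of current depth at most $15w/16$ belongs to $W$. The induction hypothesis therefore applies to each call in Steps 1–3 in which the witness's own masses are not multiplied by $8/7$.

Two observations about a sequence of moves of size $s$ follow from Lemma 4.

- *Falling.* This is Step 2 for a primal witness and Step 1 for a dual one. Every copy of depth at most $s$ is caught and falls by $s$, and nothing rises. The top falls by exactly $s$ at each move, and these copies keep their depths.
- *Rising.* This is Step 1 for a primal witness and Step 2 for a dual one. Nothing falls. The top can rise only if a copy of depth at most $s$ is not caught. By induction, the copies of depth at most $15s$ then have mass greater than $7/8$. Consider the last move at which the top rises, if there is one. The heirs of these copies have depth at most $16s$ from then until the end of the step.

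Suppose the top rose during the witness's rising step. Then on entering Step 3, a set of copies of mass greater than $7/8$ has depth at most $16^{i-1}$. For a dual witness this is immediate. For a primal witness the depths are at most $16^{i-2}$ after Step 1, and Step 2 preserves them.

These copies belong to $W$ and are caught in Step 3, so their masses are multiplied by $3/4$. The new mass of $W$ is at most
$$\tfrac34\cdot\tfrac78+2\left(1.01-\tfrac78\right)<1.$$
In this case, the call in Step 4 catches every copy of original depth at most $w$.

It remains to check the replacements in Step 4. Take a copy of original depth at most $w$, at a final leaf $j$. Its ancestor has depth at most $w$ at the start of Step 1, and at most $4w$ at the start of Step 2.

If the copy is primal, the top falls by $9w$ in Step 2. So $d_j^-\ge5w$, and its label is not replaced by $\{0\}$. If the top never rose in Step 1, then $d_j^+\le w$ and its label is $\mathbb R^n$. Otherwise it is caught by the preceding argument.

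If the copy is dual, the top falls by $3w$ in Step 1. So $d_j^+\ge2w$, and its label is not replaced by $\mathbb R^n$. If the top never rose in Step 2, then $d_j^-\le4w$ and its label is $\{0\}$. Otherwise it too is caught by the preceding argument.

Merging finishes the proof, by Lemma 4. ∎

**THEOREM 3.** *The linear procedure stops within $M$ rounds.*

*Proof.* Suppose a round does not stop and both witnesses are regular. At the root each has mass at most 1, and all depths are at most $2M\|\bar\ell\|_\infty\le16^h$. By Theorem 2, the returned subspace contains every primal vector and is orthogonal to $e_n$. This contradicts $\sum\lambda_rr_n=1$.

Every round that does not stop therefore appends the logarithm of a tame number that is not within $M$ of any $c'\ell$ with $c$ integral and $\|c\|_1\le M$. If there were $M$ such rounds, these numbers would contradict Lemma 1(i). ∎

**THEOREM 4.** *The quadratic procedure stops after $\mathrm{poly}(\sigma)$ operations and calls of the linear procedure.*

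*Proof.* Fix $z$ as in Lemma 3.

*The subroutines.* Suppose SEARCH produced $\nu+1$ points with gaps above $\Lambda\mu$. The matrix with entries
$$\frac{\langle v^s,v^t\rangle}{2\sqrt{g(v^s)g(v^t)}}$$
would have unit diagonal and, by (8), off-diagonal entries in $[0,1/\nu)$. It would be nonsingular, although its rank is at most $\nu$. So SEARCH makes at most $\nu+1$ calls.

In HALVE put $G=g(u)$. By (3), $\langle u,z\rangle\le G$ and
$$\langle v^s,z\rangle\le2G+2\sqrt{Gg(v^s)}\le5\sqrt{Gg(v^s)}.$$
Thus $z$ satisfies (8), and the search cannot fail. Its result $v$ gives
$$g((1-t)u+tv)\le(1-t+\Lambda t^2)G,$$
which equals $(1-1/(4\Lambda))G$ at $t=1/(2\Lambda)$. So HALVE at least halves the gap.

*Length of a stage.* Each step at least halves the gap. Quotients of positive $G_i$ are tame; let $M$ now be the corresponding number from Lemma 1. Take any index $r$ such that $G_r>0$ and $G_r\ge\Lambda\mu_j$ for all failures $j<r$.

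A success at $i$ gives $\log(G_i/G_{i+1})\ge2\log(G_{i-1}/G_i)$. By Lemma 1(ii), at most $O(M)$ successes occur in succession.

A failure at $j<r$ gives $\log(G_j/G_r)\le2\log(G_{j-1}/G_j)$, and hence
$$\log(G_{j-1}/G_r)\ge\tfrac32\log(G_j/G_r).$$
Reading the failures backward and using Lemma 1(ii) again, there are $O(M)$ of them. So $r=O(M^2)$. Once the gap falls below $\Lambda\mu_j$ for a failure $j$, the stage ends within $\lceil\log(\Lambda/\kappa)\rceil$ further steps.

*Number of stages.* Write $z=\sum\zeta_iz_i$ with at most $\nu$ atoms. Call $z_i$ *covered* if $t/(4\nu^2\Gamma)\le\zeta_i\le t$ for some listed $t$. We show by induction that each event (b) covers a new atom, so that the list has at most $\nu^2$ entries, and that every listed $(t,F)$ satisfies
$$\zeta_i\ge t/(4\nu^2\Gamma)\ \Longrightarrow\ z_i\in F. \tag{9}$$
New entries satisfy (9) trivially.

In event (a), the chosen term exceeds $\mu/\nu^3$, while $\langle a_F,a\rangle\le\nu\Gamma^2$. Hence $t\lambda>\mu/(\nu^4\Gamma^2)$. If an atom satisfying the premise of (9) had $\langle z_i,a\rangle\ne0$, then (3) would give
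$$g(u)\ge\zeta_i\lambda>\mu/(4\nu^6\Gamma^3)>\kappa\mu,$$
which is false. So (9) is preserved. The dimension of $F$ falls, since $\langle a_F,a\rangle>0$.

In event (b), write $v=v^s$. Since $g(v)>\Lambda\mu$, we have $\theta>15\nu\mu$. By (3), $|\langle v,z\rangle-\theta|\le\theta/5$.

For an atom $z_i\in F$ and any atom $a$, we have $\langle z_i,a\rangle\le\langle a_F,a\rangle$. Indeed, if the left side is nonzero, then $a$ pairs positively with one of the chosen basis atoms, and the right side is at least $\Gamma$. Each covered atom therefore contributes at most $\langle\omega,v\rangle\le\mu$ to $\langle z,v\rangle$.

The uncovered atoms thus contribute more than $\theta/2$. For some uncovered $z_i$ and some term $\lambda a$ of $v$,
$$\theta/(2\nu^2)\le\zeta_i\lambda\langle z_i,a\rangle\le2\theta.$$
The new entry $t=2\theta/\lambda$ covers $z_i$.

There are consequently at most $\nu$ events (b) and $\nu^3$ events (a). ∎

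## 6. COUNT OF OPERATIONS

During the first $M$ rounds, the list $\ell$ has $\mathrm{poly}(\sigma)$ entries. Lemma 2 gives $h=\mathrm{poly}(\sigma)$, and (7) gives $k=O(\log^2\sigma)$.

A chain of nested calls lowers $k$ at most $k$ times, each time through one of $T$ calls. Between these it uses Step 3 at most $h$ times. The number of calls is therefore $(Th)^{O(k)}=2^{O(\log^3\sigma)}$.

A tree contains only the splittings made by calls that are still open, at most $T(h+k)$ of them. A path from the root enters a minor child at most $1+\log n$ times. Every tree thus has $2^{O(\log^2\sigma)}$ leaves. For $\sigma$ above an absolute constant this is at most $Q=2^\sigma$, as Lemma 2 required.

The shifts have $\mathrm{poly}(\sigma)$ bits. Each direct labelling and the length of each of its queries are polynomial in $\sigma$ and the size of the tree. The cones $I$ and $O$ have descriptions of size $2^{O(\log^3\sigma)}$, and (L) is polynomial in that size.

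With Lemma 3 and Theorems 3 and 4, this gives the bound of Theorem 1. Square roots occur only in (8). If $C=0$, then $g$ is affine on the solutions of the equations of $\Omega$. The condition $g=0$ is then one more linear equation, and the linear procedure alone solves the problem. Theorem 1 is proved. ∎

The bound is quasi-polynomial and its constants are large. We have not proved a polynomial bound. Nor do we bound the bit length of the intermediate real numbers when the data are rational.
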